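# A SHORT PROOF THAT SAMPLE SPLITTING RECOVERS NONLINEAR EIGENVALUE SHRINKAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Lam (2016, Theorem 1). That theorem concerns linear transforms of vectors with independent and identically distributed entries, with dimension proportional to the sample size. Under moment and spectral assumptions, it says that the eigenvalues of the sample-splitting estimator NERCOME, averaged over spectral intervals, converge almost surely to the nonlinear shrinkage limit of Ledoit and Péché. We do not assume the Ledoit–Péché theorem. One elementary fourth-moment bound handles both parts of the split, and an inequality between two measures identifies the limit. From random matrix theory we take only the existence of the quantities in which the theorem is stated. Under Lam's other assumptions, the proof needs no growth condition on the second subsample, and it gives the limit formula at aspect ratio one as well. A separate lemma allows a vanishing fraction of the population eigenvalues to be arbitrarily large.

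*MSC2020 subject classifications.* Primary 62H12; secondary 60B20.

*Key words and phrases.* Covariance matrix, sample splitting, nonlinear shrinkage, Stieltjes transform, leave-one-out identity.

## 1. Introduction

When the number of variables $p$ is comparable to the number of observations $n$, sample eigenvalues are poor estimates of the variance along the sample eigenvectors. If the eigenvectors $\mathbf u_i$ are kept, the best replacement eigenvalues under Frobenius loss are the oracle values $\mathbf u_i^{\mathrm T}\Sigma\mathbf u_i$, where $\Sigma$ is the unknown covariance matrix. Ledoit and Péché (2011) found the nonlinear function of the sample eigenvalues that describes these values in the limit, and Ledoit and Wolf (2012) estimated that function numerically. Abadir, Distaso and Žikeš (2014) instead computed eigenvectors from $n_1$ observations and measured the variance along them with the other $n_2$.

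Lam (2016) connected the two approaches. His Theorem 1 shows that the split-sample eigenvalues have the Ledoit–Péché limit, under Assumptions (A1) to (A4) below, when $\sum_n n_2^{-3}<\infty$ and $p/n_1\to c\ne1$. For $c=1$ it compares them with the oracle values without giving a formula for the limit.

The existing route to this theorem combines Lam's comparison with the oracle and the Ledoit–Péché theorem for the oracle itself. The latter has three stages. It starts from a sixth-moment inequality for quadratic forms, which assumes twelve bounded moments [Ledoit and Péché (2011), Lemma 2.1]. It then estimates the error in a complex resolvent identity (their Lemma 2.2). Finally it inverts a Stieltjes transform, separately for $c<1$ and $c>1$, using a gap in the limiting spectrum next to the origin (their Theorem 1.4).

Several later papers revisit parts of this route. Benaych-Georges (2022) derives the oracle transform quickly by Gaussian integration by parts; his proof is written for Gaussian data and gives convergence in probability. Stark, Köstenberger and Dörnemann (2026, Lemma 5.1) obtain that transform almost surely, for every $c$ and with eight bounded moments, from general deterministic equivalents for resolvents. Lamrani, Bongiorno and Potters (2025) and Lamrani, Collins and Bouchaud (2025) compute the expected loss of the split estimator, with the Ledoit–Péché formula as an input.

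Our first contribution is a proof of all of Lam's Theorem 1, including the oracle limit, in which each of these stages is shortened or removed.

- The only probabilistic estimate is a law of large numbers, proved from the fourth moment of a sum of independent variables. It serves for both subsamples.
- The resolvent identity is used on the negative real axis. There the error analysis reduces to the fact that $1/(1+x)$ is Lipschitz for $x\ge0$.
- The oracle measure is at most a constant times the spectral measure. This inequality gives compactness and replaces all information about the support of the limiting spectrum.

Our second contribution comes from the same proof. Under (A1) to (A4), the conclusions hold for every $n_2\ge1$ and every $c\in(0,\infty)$. As a third contribution, we show that no bound on $\|\Sigma\|$ is needed if the assumptions on the moments and on the limiting population spectrum are kept. This takes one more lemma, which the main proof does not use.

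Several ingredients are borrowed. The comparison with the oracle is Lam's idea. The leave-one-out identity is the one used by Silverstein (1995) and by Ledoit and Péché. Its use at real arguments is familiar from ridge regression [Mourtada and Rosasco (2022)], and the decoupling device in Lemma 1 is standard [Vershynin (2018), Section 6.1]. Both Ledoit and Péché and Benaych-Georges view the shrinkage function as a derivative of one measure with respect to another.

Section 2 sets out the assumptions, states the theorem and proves it. Section 3 treats unbounded population eigenvalues, and Section 4 concludes. The lemma needed in Section 3 is proved in the supplementary material at the end.

## 2. The setting and the shrinkage theorem

We observe $\mathbf y_1,\ldots,\mathbf y_n\in\mathbb R^p$. Throughout, $p/n$ tends to a positive finite limit, $n=n_1+n_2$ with $n_2\ge1$, and
$$c_n=p/n_1\to c\in(0,\infty).$$
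We write $\|\cdot\|$ for the Euclidean and operator norms, and $A\preceq B$ when $B-A$ is positive semi-definite. The assumptions of Lam (2016) are as follows.

**(A1)** We have $\mathbf y_j=\Sigma^{1/2}\mathbf z_j$. For each $n$, the entries $z_{ji}$ of $\mathbf z_1,\ldots,\mathbf z_n$ are independent and identically distributed, with mean 0, variance 1 and $E|z_{ji}|^{2k}=O(p^{k/2-1})$ for $k=2,\ldots,6$.

**(A2)** The covariance matrix $\Sigma$ is non-random, and $\|\Sigma\|=O(p^{1/2})$.

**(A3)** The empirical distribution $H_n$ of the eigenvalues of $\Sigma$ converges weakly to a probability distribution $H$.

**(A4)** The support of $H$ is a finite union of compact intervals in $(0,\infty)$. In addition, some interval $[a,b]\subset(0,\infty)$ contains the support of every $H_n$.

The only higher-moment bounds we use are $Ez_{11}^4=O(1)$ and $Ez_{11}^8=O(p)$. Assumption (A4) gives $\|\Sigma\|\le b$. Section 3 covers the weaker reading of (A4) in which the interval may depend on $n$.

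The two subsamples have covariance matrices
$$S=\frac1{n_1}\sum_{j\le n_1}\mathbf y_j\mathbf y_j^{\mathrm T},\qquad \widetilde S=\frac1{n_2}\sum_{j>n_1}\mathbf y_j\mathbf y_j^{\mathrm T}.$$
Let $\lambda_i$ be the eigenvalues of $S$, with orthonormal eigenvectors $\mathbf u_i$. NERCOME keeps $\mathbf u_i$ and replaces $\lambda_i$ by $\mathbf u_i^{\mathrm T}\widetilde S\mathbf u_i$. Define
$$F_n(x)=\frac1p\sum_{i:\lambda_i\le x}1,\qquad \Delta_n(x)=\frac1p\sum_{i:\lambda_i\le x}\mathbf u_i^{\mathrm T}\Sigma\mathbf u_i,\qquad \Phi_n(x)=\frac1p\sum_{i:\lambda_i\le x}\mathbf u_i^{\mathrm T}\widetilde S\mathbf u_i .$$
We identify each nondecreasing function with the measure it generates.

### 2.1. The limiting spectrum and the shrinkage function

Let $G$ be a measure on $[0,\infty)$ with $\int(1+\lambda)^{-1}dG<\infty$. Its Stieltjes transform $m_G(z)=\int(\lambda-z)^{-1}dG(\lambda)$ is analytic off $[0,\infty)$ and determines $G$. Write $\breve m_G(\lambda)$ for the limit of $m_G(z)$ as $z\to\lambda$ within the upper half-plane $\mathbb C^+$. If this limit exists and is finite throughout an open subset of $\mathbb R$, then it is continuous there, and the inversion formula gives
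$$dG(\lambda)=\pi^{-1}\operatorname{Im}\breve m_G(\lambda)\,d\lambda\quad\text{on that set.}\tag{2.1}$$
By dominated convergence, the mass at the origin is
$$G\{0\}=\lim_{\eta\downarrow0}\,(-i\eta)\,m_G(i\eta).\tag{2.2}$$

Two classical facts are needed to state the theorem. Both concern eigenvalues only, and neither requires a bound on $\|\Sigma\|$.

**(E1)** Under (A1) and (A3), $F_n$ converges weakly, almost surely (a.s.), to a probability distribution $F$ that depends only on $c$ and $H$ [Marčenko and Pastur (1967); Silverstein (1995); Bai and Silverstein (2010), Theorem 4.1].

**(E2)** Let $H$ be as in (A4), and let $\underline F=(1-c)\mathbf 1_{[0,\infty)}+cF$ be the companion probability distribution. Then $\breve m_F(\lambda)$ exists and is finite for every $\lambda>0$. If $c>1$, so does $\breve m_{\underline F}(0)$ [Silverstein and Choi (1995); see also Ledoit and Péché (2011), Section 1.1].

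Put
$$w(z)=1-c-cz\,m_F(z)=-z\,m_{\underline F}(z),\tag{2.3}$$
and let $\breve w(\lambda)=1-c-c\lambda\breve m_F(\lambda)$ for $\lambda>0$. The shrinkage function is
$$\delta(\lambda)=\begin{cases}\lambda/|\breve w(\lambda)|^2,&\lambda>0,\\[2pt] 1/\{(c-1)\breve m_{\underline F}(0)\},&\lambda=0\text{ and }c>1,\\[2pt] 0,&\text{otherwise.}\end{cases}$$
Our $c$, $F$, $\delta$ and $\Phi_n$ are Lam's $c_1$, $F_1$, $\delta_1$ and $\Phi_m^{(1)}$.

### 2.2. The limit of the split-sample eigenvalues

**THEOREM 1.** *Assume* (A1) *to* (A4), *with $p/n_1\to c\in(0,\infty)$ and $n_2\ge1$.*

(i) *For every $z\in\mathbb C^+$,*
$$\Psi_n(z):=\frac1p\operatorname{tr}\big[(S-zI)^{-1}\widetilde S\big]\ \xrightarrow{\text{a.s.}}\ \Psi(z):=\frac1{c\{1-c-cz\,m_F(z)\}}-\frac1c .$$

(ii) *The function $\Psi$ is the Stieltjes transform of $\Phi(x)=\int_{(-\infty,x]}\delta\,dF$.*

(iii) *Almost surely, $\Phi_n(x)\to\Phi(x)$ at every continuity point of $\Phi$.*

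(iv) *For every $x\in\mathbb R$, $\Phi_n(x)-\Delta_n(x)\to0$ a.s.*

Lam's Theorem 1 consists of (i) to (iii) for $c\ne1$ and (iv) for $c=1$, in each case with the extra condition $\sum_n n_2^{-3}<\infty$.

The reason for (i) can be seen at $z=-t<0$. Give each observation the score $1+n_1^{-1}\mathbf y_j^{\mathrm T}(S+tI)^{-1}\mathbf y_j$, after deleting its own contribution from $S$ if it has one. The arithmetic mean of the scores in the second subsample is exactly $1+c_n\Psi_n(-t)$. The harmonic mean of the scores in the first is exactly $1/\{1-c_n+c_nt\,m_{F_n}(-t)\}$. The two means agree in the limit because the scores concentrate around one value. The next lemma supplies this concentration.

### 2.3. One law of large numbers for both subsamples

**LEMMA 1.** *Assume* (A1). *Let $J_n$ be a nonempty, non-random subset of $\{1,\ldots,n\}$. For each $j\in J_n$, let $B_j$ be a real random $p\times p$ matrix, independent of $\mathbf z_j$, with $\|B_j\|\le K$ for a constant $K$. Then*
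$$\frac1{p|J_n|}\sum_{j\in J_n}\big|\mathbf z_j^{\mathrm T}B_j\mathbf z_j-\operatorname{tr}B_j\big|\ \xrightarrow{\text{a.s.}}\ 0 .$$

**PROOF.** Independent centered variables satisfy
$$E\Big(\sum_i X_i\Big)^4\le\sum_i EX_i^4+3\Big(\sum_i EX_i^2\Big)^2.\tag{2.4}$$
Write $\mathbf z=\mathbf z_1$ and $M=3+\sup_nEz_{11}^4$. Then $E\|\mathbf z\|^4\le Mp^2$, and (2.4) gives
$$E(\mathbf v^{\mathrm T}\mathbf z)^4\le M\|\mathbf v\|^4\quad\text{for every fixed }\mathbf v.\tag{2.5}$$

Fix a matrix $B$ with $\|B\|\le1$. Letting $D$ range over the $2^p$ diagonal matrices with entries in $\{0,1\}$, we have
$$\mathbf z^{\mathrm T}B\mathbf z-\operatorname{tr}B=\sum_iB_{ii}(z_{1i}^2-1)+\frac4{2^p}\sum_D(D\mathbf z)^{\mathrm T}B(I-D)\mathbf z .$$
The first sum has fourth moment $O(p^2)$, by (2.4) and $Ez_{11}^8=O(p)$. In the second sum, $D\mathbf z$ and $(I-D)\mathbf z$ are independent. Conditioning on the latter and using (2.5), each summand has fourth moment at most $ME\|\mathbf z\|^4\le M^2p^2$. By Minkowski's inequality, the left side therefore has $L^4$ norm $O(p^{1/2})$, uniformly in $B$.

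Apply this bound to each term of the average in the lemma, conditionally on $B_j$. By Minkowski's inequality again, the average has fourth moment $O(p^{-2})=O(n^{-2})$. This is summable, so the Borel–Cantelli lemma applies. $\square$

**PROOF OF THEOREM 1.**

*Step 1: the second subsample.* Let $g$ be a bounded real Borel function on $[0,\infty)$. The matrix $B=\Sigma^{1/2}g(S)\Sigma^{1/2}$ is independent of the second subsample and has norm at most $b\sup|g|$. By Lemma 1,
$$\int g\,d\Phi_n-\int g\,d\Delta_n=\frac1{pn_2}\sum_{j>n_1}\big(\mathbf z_j^{\mathrm T}B\mathbf z_j-\operatorname{tr}B\big)\ \xrightarrow{\text{a.s.}}\ 0.\tag{2.6}$$
Taking $g=\mathbf 1_{(-\infty,x]}$ proves (iv).

*Step 2: the first subsample.* Fix $t>0$. For $j\le n_1$, put
$$S_{(j)}=S-n_1^{-1}\mathbf y_j\mathbf y_j^{\mathrm T},\qquad R=(S+tI)^{-1},\qquad R_j=(S_{(j)}+tI)^{-1},$$
and define the nonnegative numbers
$$q_j=n_1^{-1}\mathbf y_j^{\mathrm T}R_j\mathbf y_j,\qquad q=n_1^{-1}\operatorname{tr}(R\Sigma)=c_nm_{\Delta_n}(-t).$$
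From $R_j-R=n_1^{-1}R\mathbf y_j\mathbf y_j^{\mathrm T}R_j$ we get $R_j\mathbf y_j=(1+q_j)R\mathbf y_j$. Hence $1/(1+q_j)=1-n_1^{-1}\mathbf y_j^{\mathrm T}R\mathbf y_j$. Averaging over $j$ and using (E1),
$$\frac1{n_1}\sum_{j\le n_1}\frac1{1+q_j}=1-\frac{\operatorname{tr}(RS)}{n_1}=1-c_n+c_nt\,m_{F_n}(-t)\ \xrightarrow{\text{a.s.}}\ w(-t).\tag{2.7}$$

The matrix $B_j=\Sigma^{1/2}R_j\Sigma^{1/2}$ is independent of $\mathbf z_j$, has norm at most $b/t$, and satisfies $\mathbf z_j^{\mathrm T}B_j\mathbf z_j=n_1q_j$. The matrix $\Sigma^{1/2}(R_j-R)\Sigma^{1/2}$ has rank at most one and lies between $0$ and $B_j$, so
$$0\le\operatorname{tr}B_j-n_1q\le\|B_j\|.$$
Lemma 1 now gives $n_1^{-1}\sum_{j\le n_1}|q_j-q|\to0$ a.s. Since $1/(1+x)$ is 1-Lipschitz on $[0,\infty)$, we may replace every $q_j$ by $q$ in (2.7). Thus
$$\frac1{1+c_nm_{\Delta_n}(-t)}\ \xrightarrow{\text{a.s.}}\ w(-t).\tag{2.8}$$

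*Step 3: the limiting measure.* Fix an outcome for which $F_n\to F$ weakly and (2.8) holds for all rational $t>0$. Because $\mathbf u_i^{\mathrm T}\Sigma\mathbf u_i\le b$, we have $d\Delta_n\le b\,dF_n$. The measures $\Delta_n$ are therefore bounded and tight, and every subsequential weak limit $\Delta$ satisfies
$$d\Delta\le b\,dF.\tag{2.9}$$
By (2.8), the identity
$$w(z)\{1+c\,m_\Delta(z)\}=1\tag{2.10}$$
holds at all negative rationals. By analyticity it holds on $\mathbb C\setminus[0,\infty)$. Thus $w$ has no zeros in $\mathbb C^+$, and $m_\Delta=\Psi$. This determines $\Delta$, so the whole sequence $\Delta_n$ converges weakly to it.

We now check that $d\Delta=\delta\,dF$. By (E2) and (2.1), $F$ has the continuous density $f=\pi^{-1}\operatorname{Im}\breve m_F$ on $(0,\infty)$. On the open set $U=\{\lambda>0:f(\lambda)>0\}$ we have $\operatorname{Im}\breve w=-c\pi\lambda f\ne0$. Hence $m_\Delta=(1/w-1)/c$ has finite boundary values on $U$. By (2.1), the density of $\Delta$ there is
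$$\frac1{c\pi}\operatorname{Im}\frac1{\breve w(\lambda)}=\frac{\lambda f(\lambda)}{|\breve w(\lambda)|^2}=\delta(\lambda)f(\lambda).$$
Outside $U\cup\{0\}$ the measure $F$ vanishes, and by (2.9) so does $\Delta$.

At the origin, (2.3), (2.10) and (2.2) give
$$\frac1{m_{\underline F}(i\eta)}=-i\eta\{1+c\,m_\Delta(i\eta)\}\ \longrightarrow\ c\,\Delta\{0\}\qquad(\eta\downarrow0).\tag{2.11}$$
If $\Delta\{0\}>0$, then $m_{\underline F}(i\eta)$ stays bounded. By (2.2) this forces $\underline F\{0\}=0$, that is, $F\{0\}=1-1/c$. For $c\le1$ that would contradict (2.9), so $\Delta\{0\}=0=\delta(0)F\{0\}$. For $c>1$, (E2) and (2.11) give $c\,\Delta\{0\}\,\breve m_{\underline F}(0)=1$. Then $\Delta\{0\}>0$, so $F\{0\}=1-1/c$, and again $\Delta\{0\}=\delta(0)F\{0\}$. Therefore $\Delta=\Phi$, which proves (ii).

Finally, $\Psi_n=m_{\Phi_n}$. Applying (2.6) to the real and imaginary parts of $(\lambda-z)^{-1}$, and using $\Delta_n\to\Phi$ weakly, proves (i). Since $\Phi$ is continuous away from 0, (iv) shows that a.s. $\Phi_n(x)\to\Phi(x)$ at all nonzero rationals. Monotonicity extends this to every continuity point, which proves (iii). $\square$

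**REMARK 1.** Theorem 1 describes averages of eigenvalues over spectral intervals. It holds even for $n_2=1$, when for Gaussian data each ratio $\mathbf u_i^{\mathrm T}\widetilde S\mathbf u_i/\mathbf u_i^{\mathrm T}\Sigma\mathbf u_i$ has the $\chi_1^2$ distribution. Accuracy of the individual eigenvalues thus still calls for a large second subsample. Lam's results on individual eigenvalues, efficiency and factor models have different assumptions, and we do not reprove them.

## 3. Extension to unbounded population eigenvalues

Assumption (A2) allows $\|\Sigma\|$ to grow, while a fixed interval in (A4) does not. We show here that neither restriction is needed.

**THEOREM 2.** *Let $\Sigma$ be non-random and positive semi-definite. Assume* (A1) *and* (A3), *and suppose that the support of $H$ is a finite union of compact intervals in $(0,\infty)$. If $p/n_1\to c\in(0,\infty)$ and $n_2\ge1$, then all four conclusions of Theorem 1 hold.*

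The reason is that a direction with large population variance also has large sample variance. The following lemma makes this precise and takes the place of the bound $\|\Sigma\|\le b$.

**LEMMA 2.** *Under the assumptions of Theorem 2, there is a constant $K$ such that, almost surely, for all large $n$,*
$$\Sigma\preceq K(S_{(j)}+I)\qquad\text{for every }j\le n_1 .$$

**PROOF OF THEOREM 2.** Lemma 1 remains true if, almost surely, its norm bound holds for all $j\in J_n$ once $n$ is large. To see this, replace each $B_j$ by zero when it violates the bound. The new matrix is still independent of $\mathbf z_j$.

If $A\succeq0$ and $\Sigma\preceq K(A+I)$, then $\|(A+I)^{-1/2}\Sigma^{1/2}\|^2\le K$. Hence
$$\|\Sigma^{1/2}g(A)\Sigma^{1/2}\|\le K\sup_{\lambda\ge0}(1+\lambda)|g(\lambda)|.$$
By Lemma 2 this applies, for large $n$, to every $A=S_{(j)}$ and to $A=S\succeq S_{(1)}$. The supremum is finite for each function used in the proof of Theorem 1, namely $\mathbf 1_{(-\infty,x]}$, $(\lambda+t)^{-1}$, and the real and imaginary parts of $(\lambda-z)^{-1}$. Thus (2.6) holds for these functions, and Step 2 again gives (2.8).

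In Step 3 we now have $d\Delta_n\le K(1+\lambda)\,dF_n$ for large $n$. We apply the compactness argument to the measures $(1+\lambda)^{-1}d\Delta_n$. Each subsequential limit has the form $(1+\lambda)^{-1}d\Delta$, with $d\Delta\le K(1+\lambda)\,dF$. Along the subsequence, $m_{\Delta_n}\to m_\Delta$ off $[0,\infty)$, and $\Delta_n(x)\to\Delta(x)$ at continuity points. So (2.10) holds and determines $\Delta$, and both convergences hold along the whole sequence. The rest of Step 3 uses only these two convergences and the fact that $\Delta$ vanishes on $F$-null sets, so it applies unchanged. $\square$

## 4. Conclusion

Given the limits (E1) and (E2) that define the shrinkage function, Lam's theorem follows from one fourth-moment bound, one leave-one-out identity and the inequality $d\Delta_n\le b\,dF_n$. The Ledoit–Péché formula for the oracle is obtained along the way. The argument uses neither the Marčenko–Pastur equation, nor bounds on extreme sample eigenvalues, nor the shape of the limiting support. It also shows that, under (A1) to (A4), the restrictions $\sum_n n_2^{-3}<\infty$ and $c\ne1$ can be dropped.

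## SUPPLEMENTARY MATERIAL

This proof is needed only for Theorem 2. It follows the small-ball method of Koltchinskii and Mendelson (2015). A related bound for ridge resolvents appears in Cheng and Montanari (2022).

**PROOF OF LEMMA 2.** We first state the inequalities used. Let $T\subset\mathbb R^p$ be compact and nonempty, and let $\phi:\mathbb R\to[0,M]$ be $\ell$-Lipschitz with $\phi(0)=0$. With independent uniform signs $\varepsilon_k$, independent of the data, put
$$Z=\sup_{\mathbf u\in T}\Big\{E\phi(\mathbf u^{\mathrm T}\mathbf z_1)-\frac1N\sum_{k\le N}\phi(\mathbf u^{\mathrm T}\mathbf z_k)\Big\},\qquad \mathbf h=\frac1N\sum_{k\le N}\varepsilon_k\mathbf z_k .$$
The symmetrization, contraction and bounded differences inequalities [Boucheron, Lugosi and Massart (2013), Chapters 6 and 11] give, for $s>0$,
$$EZ\le2\ell\,E\sup_{\mathbf u\in T}\mathbf u^{\mathrm T}\mathbf h,\qquad P(Z>EZ+s)\le e^{-2Ns^2/M^2}.\tag{S.1}$$

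Take $N=n_1-1$, take $M$ as in (2.5), and let $\phi(x)=\min(x^2,M)$, so that $\ell=2\sqrt M$. Since $\phi(x)\ge x^2-x^4/(4M)$, (2.5) gives $E\phi(\mathbf u^{\mathrm T}\mathbf z_1)\ge3/4$ for every unit vector $\mathbf u$.

For a constant $K\ge8$ to be chosen, let
$$T=\{\Sigma^{1/2}\mathbf v:\ \mathbf v^{\mathrm T}\Sigma\mathbf v=1,\ K\|\mathbf v\|^2\le1\}.$$
If $T$ is empty, then $\Sigma\preceq KI$ and there is nothing to prove for that $n$. Otherwise, each $\mathbf u=\Sigma^{1/2}\mathbf v\in T$ is a unit vector with $\mathbf v^{\mathrm T}(\Sigma+KI)\mathbf v\le2$. By the Cauchy–Schwarz inequality,
$$(\mathbf u^{\mathrm T}\mathbf h)^2\le2\,\mathbf h^{\mathrm T}\Sigma(\Sigma+KI)^{-1}\mathbf h .$$
Since $E\mathbf h\mathbf h^{\mathrm T}=I/N$, (S.1) yields
$$EZ\le4\sqrt M\,\Big(\frac{2p}N\int\frac\tau{\tau+K}\,dH_n(\tau)\Big)^{1/2}.$$
By (A3) the integral converges to $\int\tau(\tau+K)^{-1}dH$, which tends to 0 as $K\to\infty$. We can therefore fix $K$ so that $EZ\le1/4$ for all large $n$. Then $P(Z>1/2)\le e^{-N/(8M^2)}$.

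Suppose $Z\le1/2$, and let $\mathbf v^{\mathrm T}\Sigma\mathbf v=1$. Either $\|\mathbf v\|^2>1/K$, or $\mathbf u=\Sigma^{1/2}\mathbf v$ lies in $T$ and
$$\mathbf v^{\mathrm T}S_{(n_1)}\mathbf v\ge\frac1{n_1}\sum_{k\le N}\phi(\mathbf u^{\mathrm T}\mathbf z_k)\ge\frac N{4n_1}\ge\frac18\ge\frac1K .$$
In both cases $K\mathbf v^{\mathrm T}(S_{(n_1)}+I)\mathbf v\ge1$. Hence $\Sigma\preceq K(S_{(n_1)}+I)$.

All the matrices $S_{(j)}$ have the same distribution. The probability that the inequality of the lemma fails for some $j$ is therefore at most $n_1e^{-(n_1-1)/(8M^2)}$. This is summable because $n_1$ is of order $n$, and the Borel–Cantelli lemma completes the proof. $\square$
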